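# Proportional Routing Without Trusting the Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulation-augmented generation, a router chooses which $k$ of $n$ simulated individuals will answer a prompt, using cheap predictions of what each would say. Existing representation guarantees depend on the largest prediction error, so $k$ wrong predictions can void them. Random selection cannot be misled, but it gains nothing from good predictions. We show that one router can have both advantages. It satisfies proportionally representative fairness (PRF) exactly when the predictions are right. When they are arbitrary, it attains the optimal worst-case probability of representing the population, which we identify as a coupon-collector probability. A second router, based on semidefinite programming, runs in polynomial time, keeps exact PRF, selects all agents equally often, and obeys the Chernoff bounds of independent sampling up to a factor $1+\varepsilon$. For the stronger axiom mPJR+ there is a sharp threshold: relaxing distances by a factor of 2 permits optimal robustness, while any smaller factor forces certain failure on some input.

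## 1. Introduction

An AI system that is asked a contested question can consult simulations of the people whose views matter. This is the idea of *simulation-augmented generation* (SAGE). Because simulations are expensive, Kraiczy et al. (2026) propose to *select, then generate*. They predict an embedding of every agent's response, apply the spatial expanding approvals rule (SEAR) to the predictions, and query only the $k$ selected agents. They prove that the responses are approximately proportional if every prediction is accurate.¹

Uniform accuracy is a strong requirement. The predictor is trained on average error, users write unfamiliar prompts, and the system never sees the responses that it declines to generate. A deterministic router fails completely if the predictor is wrong about just the $k$ agents that it picks. The experiments of Kraiczy et al. show a milder form of the problem: on predicted embeddings, $k$-means is often less representative than random selection.

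We therefore ask: **can a router be exactly proportional when its predictions are right, and as safe as random selection when they are wrong?**

¹ The manuscript version of their paper uses PRF, and the arXiv version uses mPJR+. We treat both axioms, and they give different answers. Remarks about experiments refer to the manuscript.

### 1.1. Overview of Approach

**Formalizing robustness.** Without useful predictions, $k$ queries cannot reliably find every group that makes up a $1/k$ share of the population. They can find larger groups. We call a slate $(q,s)$-*proportional* if each group receives $s$ nearby responses for every $1/q$ share that it contains. The *robustness* of a router is its worst-case probability of returning such a slate. A router is *consistent* for an axiom if it always satisfies that axiom when the predictions are right.

**Guaranteeing both.** The true viewpoints can always be divided into $q$ equal cells so that drawing $s$ agents from each cell gives a $(q,s)$-proportional slate. Robustness thus becomes a coupon-collector problem in which the router does not know the coupons. We show that the router can shape its draws to the predicted geometry without becoming a worse collector.

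### 1.2. Our Contributions

Let $C(k,q,s)$ be the probability that $k$ independent uniform throws into $q$ bins put at least $s$ balls in every bin.

1. **Optimal robustness with exact PRF.** When $k\mid n$, a single PRF-consistent router has robustness at least $C(k,q,s)$ for all $q$ and $s$ (Theorem 4.2). Under divisibility conditions, no consistent router does better, and abandoning consistency gains less than $k^2/(2n)$ (Theorem 3.4).

2. **An occupancy inequality.** Among independent throws that load all bins equally in expectation, uniform throws are the least likely to put $s$ balls in every bin (Theorem 4.1). The case $q=k$ is van der Waerden's bound on the permanent.

3. **A threshold for mPJR+.** Consistency for 2-approximate mPJR+ is compatible with optimal robustness, in time $O(n^2\log n)$. Any factor below 2 forces robustness zero on suitable population sizes (Theorem 4.3).

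4. **Efficient routing with exact PRF.** A polynomial-time PRF-consistent router selects every agent with probability $k/n$, and its generating function is at most $1+\varepsilon$ times that of independent sampling (Theorem 5.1). For $s=1$, its failure probability is optimal to first order. It also has a guarantee in terms of the predictor's mean squared error.

## 2. Related Work

**Social choice.** Proportional clustering begins with Chen et al. (2019). PRF and SEAR are due to Aziz et al. (2024), and we use their budget argument throughout. For mPJR+, see Kellerhals & Peters (2024) and He et al. (2026). The terms consistency and robustness come from algorithms with predictions (Lykouris & Vassilvitskii, 2021).

**Sortition.** The closest work is that of Ebadian & Micha (2025). Their Fair Greedy Capture clusters a population and draws from the clusters, giving equal selection probabilities and approximate proportionality in a known metric. Kalaycı & Micha (2026) record that it approximates PRF within a factor of 6. Crediting Aziz et al., they also record a factor of 2 for one draw from each group formed by expanding approvals.

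Section 4 uses this template, together with the greedy cohesive clustering of Caragiannis et al. (2024). The new part there is the exact guarantee for a metric that the algorithm never sees. Section 5 lowers the factor from 2 to 1. We know of no earlier polynomial-time lottery with equal selection probabilities and exact PRF, even without a concentration requirement.

**Sampling and rounding.** Updating inclusion probabilities as a martingale is standard in survey sampling (Deville & Tillé, 1998), including spatially balanced sampling (Grafström et al., 2012). Bansal (2010) introduced random rounding steps guided by semidefinite programs in discrepancy theory. With $\varepsilon=0$, our generating-function bound is the *entropic independence* of Anari et al. (2022).

**Permanents and occupancy.** Theorem 4.1 contains the theorem of Egorychev (1981) and Falikman (1981), and for two bins it follows from Hoeffding (1956). Its proof is a short application of the capacity method of Gurvits (2009) and the Lorentzian polynomials of Brändén & Huh (2020). Gurvits (2009, Remark 3.10) conjectures an inequality of the same form for pairs of stable polynomials.

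## 3. Routing with Untrusted Predictions

Fix a prompt, a set $\mathcal N$ of $n$ agents, and an integer $2\le k<n$. A *slate* is a set $R$ of $k$ agents. Let $\Delta(i,j)$ be the distance between the embedded responses of agents $i$ and $j$, and let $\hat\Delta(i,j)$ be the distance between their predicted embeddings. Both may be arbitrary pseudometrics.

A *router* sees only $\hat\Delta$ and returns a random slate. The true metric $\Delta$ may depend on $\hat\Delta$ and on the router, but not on the router's random choices.

### 3.1. Representation Guarantees

For a group $S\subseteq\mathcal N$, write $D(S)=\max_{i,j\in S}\Delta(i,j)$ and $\Delta(x,S)=\min_{i\in S}\Delta(x,i)$. Throughout, $q\ge2$ and $s\ge1$ are integers with $qs\le k$.

**Definition 3.1.** A slate $R$ is *$(q,s)$-proportional* for $\Delta$ if, for every $\ell\in[q]$ and every group $S$ with $|S|\ge\ell n/q$,

$$|\{x\in R:\Delta(x,S)\le D(S)\}|\ge s\ell .$$

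PRF is the case $(q,s)=(k,1)$.

**Definition 3.2.** For $\alpha\ge1$, a slate $R$ satisfies *$\alpha$-mPJR+* for $\Delta$ if, for every $\ell\in[k]$, every $c\in\mathcal N\setminus R$, and every group $S$ with $|S|\ge\ell n/k$,

$$|\{x\in R:\Delta(x,S)\le\alpha\max_{i\in S}\Delta(i,c)\}|\ge\ell .$$

The axiom mPJR+ is the case $\alpha=1$.

**Definition 3.3.** A router is *consistent* for an axiom if, on every input $\hat\Delta$, its output satisfies the axiom for $\hat\Delta$ with probability one. Its *robustness* is

$$\rho(q,s)=\inf_{\hat\Delta,\Delta}\Pr[R\text{ is }(q,s)\text{-proportional for }\Delta].$$

### 3.2. The Limit of Robustness

If $n\ge2k$, every deterministic router has robustness zero. To see this, put the true responses of the selected agents at one point and all other responses at another. Randomization helps, up to the following limit.

**Theorem 3.4** (Limit of Robustness).

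*(a) If $q\mid n$, every router has $\rho(q,s)\le C(k,q,s)+\frac{k(k-1)}{2n}$.*

*(b) If $kq\mid n$, every router that is consistent for PRF, or for $\alpha$-mPJR+ with any $\alpha$, has $\rho(q,s)\le C(k,q,s)$.*

Part (a) applies in particular to random selection. The proof is in Appendix A.

## 4. Consistency and Robustness Are Compatible

In this section we assume that $k\mid n$ and consider routers of the following form.

> **Stratify-Then-Generate**
>
> 1. **Stratify.** Use $\hat\Delta$ to partition $\mathcal N$ into $k$ strata of size $n/k$.
> 2. **Draw.** Choose one agent uniformly from each stratum, independently.
> 3. **Generate.** Query the $k$ chosen agents.

When the predictions are wrong, the strata cut across the true groups in an arbitrary way. The next theorem shows that this is never worse than drawing each agent from the whole population.

**Theorem 4.1** (Occupancy Inequality). *Throw $k$ balls independently into $q$ bins, where ball $i$ lands in bin $j$ with probability $a_{ij}$. Suppose that $\sum_i a_{ij}=k/q$ for every $j$. Then every bin receives at least $s$ balls with probability at least $C(k,q,s)$.*

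The strata can therefore be chosen purely for consistency.

**Theorem 4.2** (Optimal Robustness). *Every stratify-then-generate router has $\rho(q,s)\ge C(k,q,s)$ for all $q$ and $s$. Among these routers,*

*(a) one is consistent for PRF, and*

*(b) one is consistent for 2-mPJR+ and runs in time $O(n^2\log n)$.*

For example, take $n=310$ and $k=10$, as in the experiments of Kraiczy et al. With correct predictions, router (a) satisfies PRF. With arbitrary predictions, it has probability at least $C(10,3,1)>0.948$ of simultaneously giving every group of at least $n/3$ agents a response within that group's diameter.

**The threshold for mPJR+.** The factor 2 in part (b) cannot be improved. Under mPJR+, a group may base its claim on an agent outside the group. A few well-placed agents can then become indispensable, and the router must rely on the predictions about them.

**Theorem 4.3** (Fragility of mPJR+). *Let $k\ge3$ and $L\ge2k-1$ be integers, let $n=2k(k-1)(L+1)$, and let $1\le\alpha<2$. There are a pseudometric $\hat\Delta$ and a set $H$ of $n/(L+1)$ agents such that every $\alpha$-mPJR+ slate for $\hat\Delta$ has at least $k-2$ members in $H$.*

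*Consequently, every router consistent for $\alpha$-mPJR+ has $\rho(q,s)=0$ whenever $(q-1)s\ge3$. For $\alpha\le\sqrt2$, this holds even if all embeddings lie on a Euclidean unit sphere.*

In particular, no random tie-breaking can make a rule that satisfies mPJR+ robust. The proofs are in Appendix B.

## 5. Efficient Routing with Exact PRF

The router of Theorem 4.2(a) repeatedly finds a set of $n/k$ agents of minimum diameter, which is a clique problem. Replacing these sets by balls is efficient, but it doubles distances. We avoid both costs by giving up fixed strata. In this section, $k$ need not divide $n$.

As in SEAR, agents have budgets, and each selected agent is paid for by nearby agents. We choose the selected agent and the payers together, at random. Think of $Y_{ij}$ as the probability of selecting $i$, multiplied by the amount that $j$ then pays.

For budgets $b$ and a threshold $t\ge0$, let $Q(b,t)$ be the polytope of symmetric nonnegative $n\times n$ matrices $Y$ whose entries sum to 1 and which satisfy

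$$Y_{ij}=0\ \text{ if }\hat\Delta(i,j)>t,\qquad Y_{ij}\le\pi_i b_j,\qquad Y_{ii}=\pi_i b_i, \tag{1}$$

where $\pi_i=\sum_jY_{ij}$. These constraints say that only nearby agents pay, that nobody overspends, and that the selected agent spends its whole budget.

> **Semidefinite Routing**
>
> Set $b_i=k/n$ for all $i$, and repeat $k$ times:
>
> 1. **Expand.** Find the least $t$ for which $Q(b,t)$ contains a positive semidefinite matrix $Y$.
> 2. **Draw.** Choose agent $c$ with probability $\pi_c$ and add it to the slate.
> 3. **Pay.** Subtract $Y_{cj}/\pi_c$ from $b_j$ for every $j$.

Symmetry makes each agent's expected payment equal to its chance of selection. Positive semidefiniteness limits how often a group can pay for outsiders, and it does so for all groups at once, including those that the predictor has missed. Appendix C gives a finite-precision implementation with the following guarantee.

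**Theorem 5.1** (Efficient Robust Routing). *For every $\varepsilon\in(0,1]$, there is a router with expected running time polynomial in the input length and $\log(1/\varepsilon)$ such that:*

*(a) it is consistent for PRF;*

*(b) $\Pr[i\in R]=k/n$ for every agent $i$; and*

*(c) for every $v\in\mathbb R_{\ge0}^{\mathcal N}$,*

$$\mathbb E\prod_{i\in R}v_i\le(1+\varepsilon)\Big(\frac1n\sum_{i\in\mathcal N}v_i\Big)^k .$$

Apart from the factor $1+\varepsilon$, the right side of (c) is the value for $k$ independent uniform draws. This gives the following bounds, whatever the predictions are.

**Corollary 5.2.** *Let $u=q(1-1/q)^k$ and $\delta\in(0,1)$. For the router of Theorem 5.1:*

*(a) $1-\rho(q,1)\le(1+\varepsilon)u$, whereas $1-C(k,q,1)\ge u-u^2/2$;*

*(b) if $s-1\le(1-\delta)k/q$, then $1-\rho(q,s)\le(1+\varepsilon)\,q\,e^{-\delta^2k/(2q)}$; and*

*(c) for every fixed $f:\mathcal N\to[0,1]$ and $\tau>0$, the averages of $f$ over $R$ and over $\mathcal N$ differ by at least $\tau$ with probability at most $2(1+\varepsilon)e^{-2k\tau^2}$.*

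By Theorem 3.4(b), when $kq\mid n$ and $u<2$, the failure probability in (a) is within a factor $(1+\varepsilon)/(1-u/2)$ of the best possible for a consistent router.

**Guarantees from average error.** Between perfect and arbitrary predictions, equal selection probabilities let us replace the largest error by the mean squared error.

**Proposition 5.3.** *Suppose that the predicted and true embeddings lie in one metric space, and that their squared distance, averaged over agents, is $\sigma^2$. Let $\delta\in(0,1)$. For the routers of Theorems 4.2(a) and 5.1, the following holds with probability at least $1-\delta$. For every $\ell\in[k]$ and every group $S$ with $|S|\ge(\ell+\delta)n/k$, at least $\ell$ members $x\in R$ satisfy*

$$\Delta(x,S)\le D(S)+4\sigma\sqrt{k/\delta}.$$

No deterministic router has this property. Predict the same point of the sphere for everyone, and move the selected agents to the antipode. Then $\sigma^2=4k/n$ tends to zero as $n$ grows, while the other $n-k$ agents remain at distance 2 from every response.

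## 6. Discussion

A router can use its predictions fully, in the sense of PRF, and keep essentially the worst-case guarantee of random selection. It cannot do so under mPJR+. The choice between these similar axioms thus decides whether the predictor must be trusted.

**Limitations.** Our comparison with random selection concerns worst-case guarantees, and random selection may do better on a particular instance. Under arbitrary predictions, reliable representation extends only to shares of order $(\log k)/k$, which is unavoidable for large $n$ by Theorem 3.4. We report no experiments, and we expect the semidefinite router to be much slower than SEAR.

**Future work.** We do not know whether a polynomial-time router can combine exact PRF with robustness exactly $C(k,q,s)$. Our efficient routers each attain one of these exactly and approximate the other. For Euclidean embeddings, the best robustness under $\alpha$-mPJR+ with $\sqrt2<\alpha<2$ is also open.

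**Broader impacts.** Corollary 5.2(c) lets a system report a margin of error that remains valid when its predictor fails. This margin concerns the simulated agents. It says nothing about whether they are faithful to the people whom they simulate.

## A. Additional Details for Section 3

### A.1. Payments and Cells

**Lemma A.1.** *Let $p$ and $\ell$ be positive integers, and give each agent budget $p/n$. In each of $p$ rounds, let the agents pay one unit in total from their remaining budgets. If $|S|\ge\ell n/p$, then there are at least $\ell$ rounds that begin with $S$ holding at least one unit and in which a member of $S$ pays a positive amount.*

*Proof.* All budgets are eventually spent. The group starts with at least $\ell$ units and pays at most one per round, so it pays in at least $\ell$ rounds. Before each of the first $\ell$ such rounds, it has paid at most $\ell-1$. ∎

**Lemma A.2** (Cells). *For every pseudometric $\Delta$, there are functions $w_1,\dots,w_q:\mathcal N\to[0,1]$ such that:*

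1. *$\sum_jw_j(i)=1$ for each $i$, and $\sum_iw_j(i)=n/q$ for each $j$.*
2. *For each $\ell\in[q]$ and each $S$ with $|S|\ge\ell n/q$, at least $\ell$ indices $j$ have the property that $w_j(x)>0$ implies $\Delta(x,S)\le D(S)$.*

*If $q\mid n$, the $w_j$ can be taken to be the indicators of a partition.*

*Proof.* Use the process of Lemma A.1 with $p=q$. In round $j$, choose a set $T_j$ of minimum diameter among the sets that hold at least one unit, and charge it one unit. Let $w_j(i)$ be the fraction of $i$'s initial budget that is paid in round $j$. This gives property 1.

In each round $j$ supplied by Lemma A.1, the group $S$ was eligible, so $D(T_j)\le D(S)$. Moreover, $T_j$ meets $S$. This gives property 2.

If $q\mid n$, take each $T_j$ to consist of exactly $n/q$ agents who have not yet paid. By induction, every eligible set contains such a subset, whose diameter is no larger. ∎

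For the analysis, we give each agent $i$ a random *label*, equal to $j$ with probability $w_j(i)$, where the cells are those of the true metric. Labels are independent of each other and of the router. Agents with different labels are distinct, so property 2 yields the following.

**Corollary A.3.** *If every label occurs at least $s$ times in $R$, then $R$ is $(q,s)$-proportional for $\Delta$.*

### A.2. Proof of Theorem 3.4

Color the agents with $q$ colors, each used $n/q$ times. Let $\Delta$ be 0 within a color and 1 between colors. A $(q,s)$-proportional slate must contain at least $s$ agents of every color. We choose the coloring at random, independently of the router. It suffices to bound the overall success probability, since some fixed coloring does no better than the average.

(a) Fix any $\hat\Delta$ and choose the coloring uniformly. For every slate, the colors of its members are distributed as those of $k$ agents drawn without replacement. Let $P_0$ be the probability that these contain each color at least $s$ times.

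If we instead draw with replacement, the success probability is $C(k,q,s)$. No agent is repeated with probability at least $1-k(k-1)/(2n)$, and conditional on this event the success probability is $P_0$. Hence $C(k,q,s)\ge P_0-k(k-1)/(2n)$.

(b) Let $\hat\Delta$ place $k$ blocks of $n/k$ agents at $k$ distinct points. Either axiom forces the slate to meet every block, so it contains exactly one agent from each. Color each block uniformly at random with $n/(kq)$ agents of each color, independently across blocks. The colors of the selected agents are then independent and uniform. Thus the success probability is at most $C(k,q,s)$. ∎

## B. Additional Details for Section 4

### B.1. Proof of Theorem 4.1

A set $J\subseteq\mathbb Z_{\ge0}^q$ is *M-convex* if, whenever $\kappa,\kappa'\in J$ and $\kappa_i>\kappa'_i$, there is a $j$ with $\kappa_j<\kappa'_j$ and $\kappa-e_i+e_j\in J$. A polynomial with nonnegative coefficients is *strongly log-concave* if it and each of its iterated partial derivatives is either zero or log-concave on the positive orthant. For homogeneous polynomials, this is equivalent to being *Lorentzian* (Brändén & Huh, 2020, Theorem 2.30). We use three published facts.

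- **(F1)** If $J$ is nonempty and M-convex, then $\sum_{\kappa\in J}\prod_j x_j^{\kappa_j}/\kappa_j!$ is Lorentzian (Brändén & Huh, 2020, Theorem 3.10).
- **(F2)** If $F$ is Lorentzian and $B$ is a nonnegative matrix, then $y\mapsto F(By)$ is Lorentzian (Brändén & Huh, 2020, Theorem 2.10).
- **(F3)** If $G$ is strongly log-concave and homogeneous of degree $k$ in $k$ variables, then its coefficient of $y_1\cdots y_k$ is at least $\frac{k!}{k^k}\inf_{y>0}\frac{G(y)}{y_1\cdots y_k}$ (Gurvits, 2009, Theorem 3.5(2)).

Call a map $f:[k]\to[q]$ *good* if it takes every value at least $s$ times. The probability that we must bound is $P=\sum_{f\text{ good}}\prod_i a_{i,f(i)}$. With $A=(a_{ij})$, define

$$F(x)=\sum_{f\text{ good}}\prod_{r=1}^k x_{f(r)},\qquad G(y)=F(A^\top y).$$

The set $J=\{\kappa:\sum_j\kappa_j=k,\ \kappa_j\ge s\text{ for all }j\}$ is nonempty. It is M-convex, because $\kappa_i>\kappa_i'$ implies $\kappa_i-1\ge s$, and equal sums provide a $j$ with $\kappa_j<\kappa'_j$. The polynomial $F$ is $k!$ times the polynomial in (F1). By (F2), $G$ is Lorentzian.

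The coefficient of $y_1\cdots y_k$ in $G$ is

$$\sum_{\omega}\ \sum_{f\text{ good}}\ \prod_{r=1}^k a_{\omega(r),f(r)}=k!\,P,$$

where $\omega$ ranges over the permutations of $[k]$. The equality holds because permuting the balls preserves goodness.

By symmetry among the bins, the average exponent of $x_j$ over all good maps is $k/q$. The AM–GM inequality therefore gives

$$F(x)\ge F(\mathbf 1)\prod_jx_j^{k/q}.$$

Since column $j$ of $A$ sums to $k/q$, weighted AM–GM gives

$$(A^\top y)_j\ge\frac kq\prod_i y_i^{a_{ij}q/k}.$$

The rows of $A$ sum to 1, so these bounds combine to $G(y)\ge F(\mathbf 1)(k/q)^k\,y_1\cdots y_k$. By (F3),

$$k!\,P\ge\frac{k!}{k^k}F(\mathbf 1)\Big(\frac kq\Big)^k .$$

Hence $P\ge F(\mathbf 1)/q^k=C(k,q,s)$. ∎

### B.2. Proof of Theorem 4.2

Let $\mathcal N_1,\dots,\mathcal N_k$ be the strata, conditioning on them if they are random. Label the agents as in Appendix A.1. The agent drawn from $\mathcal N_r$ has label $j$ with probability

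$$a_{rj}=\frac kn\sum_{i\in\mathcal N_r}w_j(i).$$

These $k$ labels are independent because the strata are disjoint. Also, $\sum_ra_{rj}=(k/n)(n/q)=k/q$. Theorem 4.1 and Corollary A.3 give $\rho(q,s)\ge C(k,q,s)$.

(a) Take the strata to be the partition that Lemma A.2 gives for $\hat\Delta$ with $q=k$. By property 2, every choice of one agent per stratum satisfies PRF for $\hat\Delta$.

(b) In each round, find a smallest $\hat\Delta$-ball, centered at any agent, that contains at least $n/k$ unassigned agents. Make $n/k$ of them a stratum, and regard them as paying their whole budgets.

Suppose that $|S|\ge\ell n/k$ and that $S$ lies within predicted distance $t$ of an agent $c$. In each round supplied by Lemma A.1, the ball of radius $t$ around $c$ was eligible. The stratum formed in that round thus has diameter at most $2t$, and it meets $S$. Its selected agent is within $2t$ of $S$, which proves 2-mPJR+.

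For the running time, we use the bookkeeping of Kraiczy et al. (2026). Sort the agents by distance from each center. In each list, keep a pointer to the $(n/k)$-th unassigned agent and a count of the unassigned agents up to it. Assigning an agent updates at most $n$ counts, and pointers only move forward. The work after sorting is therefore $O(n^2)$. ∎

### B.3. Proof of Theorem 4.3

Form $k-1$ blocks. Each block contains $2k$ *classes* of $L$ agents and $2k$ further agents $h_1,\dots,h_{2k}$, called *hubs*. Let $H$ be the set of all hubs. Within a block, let $S_a$ be the union of all classes except class $a$. Then

$$|S_a|=(2k-1)L\ge2(k-1)(L+1)=n/k .$$

Members of the same class have predicted distance 0. Hub $h_a$ has distance 1 from the members of $S_a$ in its block. All other pairs of distinct agents have distance 2. After each class is identified to a point, all distances between distinct points are 1 or 2, so the triangle inequality holds.

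Let $R$ satisfy $\alpha$-mPJR+ for $\hat\Delta$. Suppose that some block contains no selected hub and at most one selected agent. Choose $a$ so that this agent, if there is one, lies in class $a$. Then $S_a$ is within distance 1 of the unselected agent $h_a$, but every selected agent is at distance $2>\alpha$ from $S_a$. This is a contradiction.

Every block therefore contains a selected hub or at least two selected agents. Two blocks without a selected hub would require $(k-3)+4>k$ seats. Hence $|R\cap H|\ge k-2$.

Now let the true metric put all hubs at one point and everyone else at another. The non-hubs form a group of diameter zero and size at least $(1-\frac1{2k})n\ge(q-1)n/q$. This group is entitled to $(q-1)s\ge3$ responses and receives at most two. Thus $\rho(q,s)=0$.

For the Euclidean statement, put class $a$ at $e_a\in\mathbb R^{2k}$, put $h_a$ at the centroid of the other basis vectors, and translate the blocks far apart. The members of $S_a$ are at distance $r=\sqrt{1-1/(2k-1)}<1$ from $h_a$. They are at distance at least $\sqrt2>\alpha r$ from class $a$ and from the other blocks, so the same argument applies.

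Finally, place a scaled copy of this configuration in a tangent hyperplane of a unit sphere, near the point of tangency, and project it radially. As the scale tends to zero, ratios of distances converge to their original values. The strict inequalities above therefore persist at a small enough scale. ∎

## C. Additional Details for Section 5

### C.1. Two Lemmas

The first lemma shows that every group that can afford a seat makes the program feasible at its own diameter.

**Lemma C.1.** *Let $b\in[0,1)^{\mathcal N}$. If $S$ has $\hat\Delta$-diameter $t$ and $\beta:=\sum_{i\in S}b_i\ge1$, then $Q(b,t)$ contains a positive semidefinite matrix.*

*Proof.* For $i\in S$, put $\theta_i=(\beta-b_i)/(1-b_i)\ge1$. Set $Y_{ij}=b_ib_j$ for distinct $i,j\in S$ and $Y_{ii}=b_i^2\theta_i$ for $i\in S$. Set all other entries to zero. This matrix is $bb^\top$ restricted to $S$, plus a nonnegative diagonal matrix, so it is positive semidefinite. For $i\in S$, its row sum is

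$$\pi_i=b_i(\beta-b_i)+b_i^2\theta_i=b_i\theta_i .$$

Thus $Y_{ii}=\pi_ib_i$ and $Y_{ij}\le\pi_ib_j$. The constraints (1) are homogeneous in $Y$, so we may divide by the sum of the entries, which is positive. ∎

The second lemma controls a single round.

**Lemma C.2.** *Let $Y$ be a symmetric nonnegative $n\times n$ matrix with entries summing to 1 and row sums $\pi_i$. Suppose that $Y+\eta I\succeq0$, where $\eta\ge0$. Let $v\in[0,n]^n$, and put $g_i=(Yv)_i/\pi_i$ when $\pi_i>0$. Then*

$$\sum_{i:\pi_i>0}\pi_iv_i\,e^{1-g_i}\le1+8\eta n^3 .$$

*Proof.* Discard the indices with $\pi_i=0$, whose rows and columns vanish. Let $Z=\sum_i\pi_iv_ie^{-g_i}$. The left side of the claim is $eZ$, so we may assume that $Z>1/e$.

Let $\bar g\ge0$ be the average of the $g_i$ under the weights $\pi_iv_ie^{-g_i}/Z$. Put $x_i=v_ie^{-g_i/2}$ and $\mu=\sum_i\pi_ix_i$. By symmetry of $Y$ and AM–GM,

$$Z\bar g=\sum_{i,j}Y_{ij}v_iv_je^{-g_i}=\sum_{i,j}Y_{ij}v_iv_j\frac{e^{-g_i}+e^{-g_j}}2\ge x^\top Yx. \tag{2}$$

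Since $x_i$ and $\mu$ lie in $[0,n]$,

$$x^\top Yx-\mu^2=(x-\mu\mathbf 1)^\top Y(x-\mu\mathbf 1)\ge-\eta n^3. \tag{3}$$

By Jensen's inequality,

$$\mu=\sum_i\pi_iv_ie^{-g_i}e^{g_i/2}\ge Ze^{\bar g/2}. \tag{4}$$

Together, (2)–(4) give $Z^2e^{\bar g}\le Z\bar g+\eta n^3$. Since $\bar ge^{-\bar g}\le1/e$ and $e^{-\bar g}\le1$, it follows that $Z^2\le Z/e+\eta n^3$. Multiplying by $e/Z$ and using $Z>1/e$ gives $eZ\le1+e^2\eta n^3$. Finally, $e^2<8$. ∎

### C.2. Proof of Theorem 5.1

**Implementation.** By decreasing $\varepsilon$ by at most a factor of two, assume that it is a power of $1/2$. Put $\eta=\varepsilon/(32n^4)$ and $M=4n^2/\varepsilon$. We keep all budgets at integer multiples of $1/M$, as they are initially. They always lie in $[0,k/n]\subset[0,1)$. We make two changes to the procedure.

First, in step 1 we scan the values $t=\hat\Delta(i,j)$ in increasing order. If $Q(b,t)$ is nonempty, we compute a rational $Y\in Q(b,t)$ whose least eigenvalue is within $\eta$ of the maximum over $Q(b,t)$. We accept the first $Y$ with $Y+\eta I\succeq0$, a condition that can be tested exactly.

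This takes polynomial time. The ellipsoid method maximizes an efficiently computable concave function over a convex body with a membership oracle and given inner and outer balls, in time polynomial in the input length and the number of bits of accuracy (Grötschel et al., 1988, Theorem 4.3.13). The least eigenvalue is concave and is $n$-Lipschitz in the entrywise maximum norm. Linear programming provides the affine hull of $Q(b,t)$ and a ball inside $Q(b,t)$ relative to that hull, with polynomial encoding length. One further linear program moves the approximate maximizer to a nearest point of $Q(b,t)$, so all linear constraints hold exactly.

By Lemma C.1, the scan has the following property:

$$\text{if }S\text{ holds at least one unit, the accepted }t\text{ is at most the }\hat\Delta\text{-diameter of }S. \tag{5}$$

Taking $S=\mathcal N$ shows that some $Y$ is accepted in each of the $k$ rounds.

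Second, in step 3 we round the payments $y_j=Y_{cj}/\pi_c$. Let $\Sigma_j=y_1+\dots+y_j$, draw $U$ uniformly from $[0,1)$, and charge

$$y'_j=\frac{\lfloor M\Sigma_j+U\rfloor-\lfloor M\Sigma_{j-1}+U\rfloor}{M}.$$

Then $\sum_jy_j'=1$ and $\mathbb E[y'_j\mid c]=y_j$, and $My'_j$ is the floor or the ceiling of $My_j$. Since the budgets are multiples of $1/M$, we still have $y'_j\le b_j$ and $y'_c=b_c$. Also, $y'_j=0$ whenever $y_j=0$.

Rounding keeps the encoding length of $b$ bounded across rounds. Each random choice has at most $n+1$ outcomes, with rational probabilities, and can be sampled exactly in expected polynomial time.

A selected agent is left with budget zero. If $b_j=0$, then (1) forces column $j$ of $Y$ to vanish, so $\pi_j=0$ by symmetry. The $k$ selected agents are therefore distinct.

**Part (a).** Let $|S|\ge\ell n/k$, and consider the $\ell$ rounds supplied by Lemma A.1 with $p=k$. In each, a member of $S$ pays, so it is within predicted distance $t$ of the selected agent. By (5), $t$ is at most the predicted diameter of $S$. This is PRF.

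**Part (b).** Given the history before a round, the expected payment of agent $j$ is $\sum_cY_{cj}=\pi_j$. This is also its probability of selection in that round. Over all rounds, $j$ pays exactly $k/n$ and is selected at most once. Hence $\Pr[j\in R]=k/n$.

**Part (c).** The case $v=0$ is trivial, and both sides are homogeneous of degree $k$. We may thus assume that $\sum_iv_i=n$, so that $v\in[0,n]^n$. Let $R_r$ and $b^{(r)}$ be the partial slate and the budgets after $r$ rounds, and define

$$\Phi_r=\Big(\prod_{i\in R_r}v_i\Big)\exp\Big(\sum_jb_j^{(r)}(v_j-1)\Big).$$

Then $\Phi_0=1$ and $\Phi_k=\prod_{i\in R}v_i$. A round that selects $c$ multiplies $\Phi$ by

$$v_c\exp\Big(1-\sum_jy'_jv_j\Big)\le v_c\,e^{1-g_c}\,e^{n/M},$$

where $g_c=\sum_jy_jv_j$ and we used $|y'_j-y_j|\le1/M$. By Lemma C.2, the conditional expectation of this factor is at most $(1+8\eta n^3)e^{n/M}$. Since $k\le n$,

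$$\mathbb E\,\Phi_k\le\exp\big(8\eta n^4+n^2/M\big)=e^{\varepsilon/2}\le1+\varepsilon .\qquad∎$$

### C.3. Proof of Corollary 5.2

Label the agents as in Appendix A.1, and let $K_j$ count the selected agents with label $j$. For $z\in[0,1]$, apply Theorem 5.1(c) with $v_i=1-(1-z)w_j(i)$. This gives

$$\mathbb E\,z^{K_j}\le(1+\varepsilon)\Big(1-\frac{1-z}{q}\Big)^k. \tag{6}$$

(a) At $z=0$, the left side of (6) is $\Pr[K_j=0]$. A union bound and Corollary A.3 give the first claim. For the second, Bonferroni's inequality and $1-2/q\le(1-1/q)^2$ give

$$1-C(k,q,1)\ge u-\binom q2(1-2/q)^k\ge u-u^2/2 .$$

(b) Take $z=1-\delta$. By (6) and Markov's inequality,

$$\Pr[K_j\le s-1]\le(1+\varepsilon)\exp\Big(-\frac kq\big(\delta+(1-\delta)\ln(1-\delta)\big)\Big)\le(1+\varepsilon)e^{-\delta^2k/(2q)} .$$

Now apply a union bound and Corollary A.3.

(c) Let $\bar f$ be the population average of $f$, and put $v_i=e^{\lambda(f(i)-\bar f)}$. By Hoeffding's lemma, the average of $v$ is at most $e^{\lambda^2/8}$. Theorem 5.1(c) and Markov's inequality, with $\lambda=\pm4\tau$, bound each tail by $(1+\varepsilon)e^{-2k\tau^2}$. ∎

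### C.4. Proof of Proposition 5.3

Put $\gamma=\sigma\sqrt{k/\delta}$, and let $B$ be the set of agents whose prediction error exceeds $\gamma$. Markov's inequality gives $|B|\le\delta n/k$, and $B$ is empty if $\sigma=0$. Each agent is selected with probability $k/n$, so $R\cap B=\emptyset$ with probability at least $1-\delta$.

On this event, let $|S|\ge(\ell+\delta)n/k$. The group $S\setminus B$ has at least $\ell n/k$ members and predicted diameter at most $D(S)+2\gamma$. By consistency, $\ell$ selected agents are each within that predicted distance of some member of $S\setminus B$. Both agents in each such pair have error at most $\gamma$, so their true distance is at most $D(S)+4\gamma$. ∎
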